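# Pairwise Comparison Dynamics With Strategy-Dependent Revision Rates: A Short Proof Of The Kara–Martins δ-Passivity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Kara and Martins on population games in which an agent's revision rate depends on its current strategy. The theorem states that a rate-modified pairwise comparison protocol is δ-passive if there are two strategies, or if the ratio of the largest revision rate to the smallest is below an explicit threshold. Our proof rests on one identity and one strict inequality. It treats all numbers of strategies together and invokes no earlier result. Nash stationarity, which the original proof takes as an input, is obtained along the way under the same hypotheses. The argument also leads to a necessary and sufficient condition for δ-passivity of these protocols, which shows that the threshold cannot be raised for three or more strategies.

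## I. Introduction

This article concerns large populations of agents who repeatedly compare payoffs and switch to better strategies, at rates that may depend on the strategy they currently follow. Kara and Martins [1] modeled this behavior with the *rate-modified pairwise comparison* **(RM-PC)** protocols. We give a simpler proof of their main theorem.

### A. Overview Of The Setting And Goal

Fox and Shamma [2] introduced δ-passivity as a way to analyze a revision protocol separately from the mechanism that generates the payoffs. Together with Nash stationarity, it yields *global asymptotic stability* **(GAS)** of the Nash equilibria of weighted contractive games, and it extends to certain dynamic payoff mechanisms [3]. The stability results of [1] are obtained in this way from [1, Theorem 1], which gives conditions for an RM-PC protocol to be δ-passive. That theorem is our subject.

### B. Existing Work On Pairwise Comparison Protocols

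For equal revision rates, Hofbauer and Sandholm [4] constructed a Lyapunov function extending that of Smith [5], and Fox and Shamma [2] recast it as a storage function. Zusai [6] interpreted the summands of such functions, and of their derivatives, as first- and second-order net gains from revision. Park, Shamma and Martins [7, §III] characterized δ-passivity by two conditions, one being that the payoff gradient of the storage function equals the vector field. They used that condition to show that the replicator dynamics is not δ-passive, and our converse follows their method.

For unequal rates, the only proof we know is in [1, Appendix B]. We keep the two functions constructed there, and their expansion in the entries of the population state. All comparisons refer to the arXiv version of [1]. We have not compared with later treatments, such as the dissertation [8].

### C. Motivation And Objectives

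The proof in [1] first shows that a dissipation function is nonnegative, and then determines where it vanishes. Each step is carried out separately for two strategies and for three or more. One of the four resulting parts optimizes over a box of revision rates, and each of the other three splits into three cases according to the order of the payoffs. The proof also relies on [9, Lemma 4] for the zeros of the storage function and on [10, Theorem 1] for Nash stationarity. Our objective is to dispense with this subdivision and with both outside results.

### D. Preview Of The Main Contributions

We show directly that every suboptimal strategy in use contributes strictly positive dissipation. Since the dissipation is an inner product with the vector field, positive dissipation forces the vector field to be nonzero. One inequality therefore settles the sign of the dissipation and the zeros of both the dissipation and the vector field. This proves Theorem 1, which contains [1, Theorem 1] in full.

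We then show that this positivity is also necessary for δ-passivity (Theorem 2). As a result we obtain RM-PC protocols that are not δ-passive, whose existence was left open in [1, §VII]. The proofs are in the Appendix.

## II. Framework Description

Because δ-passivity is a property of a single population, we omit the population index until §V. There are $n\ge2$ strategies. The population state $x$ lies in
$$\mathbb X:=\{x\in\mathbb R^n_{\ge0}\mid x_1+\dots+x_n=1\},$$
and $p\in\mathbb R^n$ is the payoff vector. We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$.

**Definition 1 (RM-PC protocol [1]).** Under an RM-PC protocol, an agent switches from strategy $k$ to strategy $i$ at rate
$$\frac{\lambda_k}{\bar\tau}\,\phi_i(p_i-p_k).\tag{1}$$
Here $\lambda_1,\dots,\lambda_n>0$ are the revision rates and $\bar\tau>0$ is a normalization constant whose value plays no role below. Each $\phi_i:\mathbb R\to\mathbb R_{\ge0}$ is Lipschitz continuous, and $\phi_i(s)>0$ if and only if $s>0$.

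A switch from $k$ to $i$ moves the state in the direction $e_i-e_k$. Hence the *evolutionary dynamics model* **(EDM)** of [1, (16)] is $\dot x=\mathcal V(x,p)$, where
$$\mathcal V(x,p)=\sum_{k=1}^n x_k\,\frac{\lambda_k}{\bar\tau}\sum_{i=1}^n\phi_i(p_i-p_k)\,(e_i-e_k).\tag{2}$$
The spread of the revision rates is measured by
$$\lambda_R:=\max_{i,k}\ \lambda_i/\lambda_k.\tag{3}$$

## III. Nash Stationarity, δ-Passivity, And Problem Formulation

Given $p$, we call strategy $k$ *optimal* if $p_k=\max_ip_i$, and *suboptimal* otherwise. A state $x$ is a *best response* to $p$ if it maximizes $x^Tp$ over $\mathbb X$. Equivalently, $x_k=0$ for every suboptimal $k$.

**Definition 2 (Nash stationarity).** A protocol is Nash stationary if $\mathcal V(x,p)=0$ holds exactly when $x$ is a best response to $p$.

**Definition 3 (δ-passivity [1], [3]).** A protocol is δ-passive if there are functions $\mathcal S,\mathfrak S:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}$, with $\mathcal S$ differentiable, such that at every $(x,p)$ and for every $u\in\mathbb R^n$,
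$$(\nabla_x\mathcal S)^T\mathcal V+(\nabla_p\mathcal S)^Tu\le-\mathfrak S+\mathcal V^Tu,\tag{4a}$$
$$\mathcal S=0\iff\mathcal V=0,\tag{4b}$$
$$\mathfrak S=0\iff\mathcal V=0.\tag{4c}$$
We call $\mathcal S$ a δ-storage function and $\mathfrak S$ the dissipation.

The problem is to determine for which revision rates an RM-PC protocol is δ-passive.

## IV. Main Results For The RM-PC Protocol

### A. Conditions For δ-Passivity: Main Theorem

For each strategy $k$, define
$$
\begin{aligned}
\gamma_k(p)&:=\sum_{i=1}^n\int_0^{p_i-p_k}\phi_i(s)\,ds,\\
a_k(p)&:=\sum_{i=1}^n\phi_i(p_i-p_k),\\
b_k(p)&:=\sum_{i=1}^n\phi_i(p_i-p_k)\,\gamma_i(p).
\end{aligned}\tag{5}
$$
All three are nonnegative. Each of $\gamma_k$ and $a_k$ is positive exactly when $k$ is suboptimal. For $n\ge3$, the threshold of [1] is
$$\bar\lambda_\phi(n):=\inf\left\{\frac{a_k(p)\,\gamma_k(p)}{b_k(p)}\ \middle|\ 1\le k\le n,\ p\in\mathbb R^n,\ b_k(p)\ne0\right\}.\tag{6}$$

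**Theorem 1 (Kara and Martins [1]).** *Consider an RM-PC protocol for which* **(i)** *$n=2$, or* **(ii)** *$n\ge3$ and $\lambda_R<\bar\lambda_\phi(n)$. The protocol is Nash stationary and δ-passive, with the continuously differentiable δ-storage function*
$$\mathcal S(x,p)=\frac1{\bar\tau}\sum_{k=1}^n\lambda_k\,x_k\,\gamma_k(p).\tag{7}$$

Appendix A contains the entire proof.

**Remark 1 (The role of Nash stationarity).** By [10, Theorem 1], Nash stationarity holds for all positive revision rates. We do not use that result. The property appears in Theorem 1 because our proof establishes it at the same time as (4b) and (4c).

The following bound, [1, Proposition 1], makes hypothesis (ii) easy to check. Appendix B gives a direct proof that avoids the reordering of payoffs used in [1].

**Proposition 1 (Kara and Martins [1]).** *If $n\ge3$ and all the $\phi_i$ equal one nondecreasing function, then $\bar\lambda_\phi(n)\ge\frac{n-1}{n-2}$.*

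### B. A Necessary And Sufficient Condition

Hypotheses (i) and (ii) enter the proof of Theorem 1 only to ensure inequality (8) below. The next theorem shows that no other choice of storage function can avoid this inequality.

**Theorem 2.** *An RM-PC protocol is δ-passive in the sense of Definition 3 if and only if, for every $p\in\mathbb R^n$ and every strategy $k$ that is suboptimal for $p$,*
$$\sum_{i=1}^n\phi_i(p_i-p_k)\big(\lambda_k\gamma_k(p)-\lambda_i\gamma_i(p)\big)>0.\tag{8}$$
*In that case the protocol is Nash stationary, and (7) is its only δ-storage function.*

**Proposition 2 (The threshold cannot be raised).** *Fix $n\ge3$ and $\phi_1,\dots,\phi_n$ as in Definition 1. Then $1\le\bar\lambda_\phi(n)<\infty$, and for every $L>\bar\lambda_\phi(n)$ there are revision rates with $\lambda_R=L$ for which the RM-PC protocol is not δ-passive.*

Both statements are proved in Appendix C.

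**Remark 2 (What is sharp).** Proposition 2 concerns conditions that involve the rates only through $\lambda_R$. It does not assert that every rate vector with $\lambda_R\ge\bar\lambda_\phi(n)$ fails. For a given rate vector, the deciding test is (8).

## V. Consequences For GAS Of The Equilibria

Consider populations $r=1,\dots,\rho$ whose payoffs are $p^r=\mathcal F^r(x)$, where $x=(x^1,\dots,x^\rho)$ and $\mathcal F$ is continuously differentiable. The game $\mathcal F$ is *weighted contractive* if there are weights $w^r>0$ such that, for all states $x$ and $y$,
$$\sum_{r=1}^\rho w^r\big(\mathcal F^r(x)-\mathcal F^r(y)\big)^T(x^r-y^r)\le0.$$
Arcak and Martins [3, Theorem 1 and Corollary 1] proved that the set of Nash equilibria of such a game is GAS for $\dot x^r=\mathcal V^r(x^r,\mathcal F^r(x))$, provided that every population's protocol is Nash stationary and δ-passive with a continuously differentiable storage function.

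Theorem 1 supplies all of these requirements on the protocols, which recovers [1, Theorem 2]. By Theorem 2, it suffices that each population's RM-PC protocol satisfy (8). The deduction of [1, Theorem 3], for dynamic payoff mechanisms, uses the same properties of the protocols and is unchanged.

## VI. A Numerical Example

Take $n=3$ and the rate-modified Smith protocol, $\phi_i(s)=\max\{s,0\}$, with rates $\lambda=(1,10,1)$. At $p=(4,1,0)$ we have $\gamma=(0,\tfrac92,\tfrac{17}2)$. For $k=3$, the left side of (8) is
$$4\left(\tfrac{17}2-0\right)+1\left(\tfrac{17}2-10\cdot\tfrac92\right)=-\tfrac52.$$
By Theorem 2, this protocol is not δ-passive. The left side of (8) is positively homogeneous in $p$ here, so the failure persists for arbitrarily small payoff differences. For comparison, $\lambda_R=10$, while the threshold computed numerically in [1] is about $9.44$.

## VII. Conclusions And Future Directions

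The δ-passivity theorem of [1] follows from writing the EDM as a mixture of gradients and proving one strict inequality for each suboptimal strategy. For RM-PC protocols, the resulting condition (8) is equivalent to δ-passivity.

**Future Direction:** We have not shown that the loss of δ-passivity causes instability. It would be useful to know which RM-PC protocols violating (8) still converge in every contractive game.

## Appendix

### A. Proof Of Theorem 1

Let $g_k:=\lambda_k\gamma_k/\bar\tau$, which is a continuously differentiable function of $p$, and let $g:=(g_1,\dots,g_n)^T$. Differentiating $\gamma_k$ in (5) and comparing with (2) gives
$$\nabla g_k=\frac{\lambda_k}{\bar\tau}\sum_i\phi_i(p_i-p_k)(e_i-e_k),\qquad\text{so}\qquad\mathcal V=\sum_kx_k\nabla g_k.\tag{9}$$
Put $d_k:=-g^T\nabla g_k$ and
$$\mathcal S:=\sum_kx_kg_k,\qquad\mathfrak S:=-g^T\mathcal V=\sum_kx_kd_k.\tag{10}$$
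Then $\nabla_x\mathcal S=g$ and $\nabla_p\mathcal S=\mathcal V$, so (4a) holds with equality.

Fix $p$. If $k$ is optimal, then $g_k=0$ and $\nabla g_k=0$, so the $k$-th terms of $\mathcal V$, $\mathcal S$ and $\mathfrak S$ in (9) and (10) vanish. If $k$ is suboptimal, then $g_k>0$, and $\lambda_i\le\lambda_R\lambda_k$ gives
$$d_k=\frac{\lambda_k}{\bar\tau^2}\sum_i\phi_i(p_i-p_k)(\lambda_k\gamma_k-\lambda_i\gamma_i)\ \ge\ \frac{\lambda_k^2}{\bar\tau^2}\,(a_k\gamma_k-\lambda_Rb_k)\ >\ 0.\tag{11}$$
The last inequality holds when $b_k=0$ because $a_k\gamma_k>0$. When $b_k>0$, some suboptimal $i$ has $p_i>p_k$, so $n\ge3$ and hypothesis (ii) gives $\lambda_R<a_k\gamma_k/b_k$.

If $x$ is a best response to $p$, then $\mathcal V$, $\mathcal S$ and $\mathfrak S$ all vanish. Otherwise $x_k>0$ for some suboptimal $k$, so $\mathcal S>0$ and $\mathfrak S>0$, and then $\mathcal V\ne0$ because $\mathfrak S=-g^T\mathcal V$. This proves that $\mathcal S$ and $\mathfrak S$ are nonnegative, that (4b) and (4c) hold, and that the protocol is Nash stationary. $\blacksquare$

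### B. Proof Of Proposition 1

The integrands in (5) are nonnegative, so every RM-PC protocol satisfies
$$p_i>p_k\ \Longrightarrow\ \gamma_i\le\gamma_k.\tag{12}$$
Let $\bar\phi$ be the common nondecreasing function. Take $k$ and $p$ with $b_k\ne0$, and let $m$ be optimal. The sum $a_k$ has at most $n-1$ nonzero terms, of which $\bar\phi(p_m-p_k)$ is the largest. Since $\gamma_m=0$, it follows from (12) that
$$b_k\le\big(a_k-\bar\phi(p_m-p_k)\big)\gamma_k\le\frac{n-2}{n-1}\,a_k\gamma_k.$$
The bound now follows from (6). $\blacksquare$

### C. Proofs Of Theorem 2 And Proposition 2

**1) Proof of Theorem 2.** We keep $g$, $d_k$ and $\mathcal S$ from Appendix A. The identities in (9)–(11) hold for all positive rates, so (8) says that $d_k>0$ for every suboptimal $k$. This is all that Appendix A needs from (i) or (ii). Hence (8) implies δ-passivity and Nash stationarity.

Conversely, suppose that $\tilde{\mathcal S}$ and $\tilde{\mathfrak S}$ satisfy Definition 3. Inequality (4a) is affine in $u$ and holds for all $u\in\mathbb R^n$, which forces $\nabla_p\tilde{\mathcal S}=\mathcal V=\nabla_p\mathcal S$, as in [7]. Since $\mathcal V(x,0)=0$, condition (4b) gives $\tilde{\mathcal S}(x,0)=0=\mathcal S(x,0)$. Therefore $\tilde{\mathcal S}=\mathcal S$ on $\mathbb X\times\mathbb R^n$.

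Now let $k$ be suboptimal for $p$, and put $v:=\mathcal V(e_k,p)=\nabla g_k(p)$. The $k$-th entry of $v$ is $-\lambda_ka_k/\bar\tau\ne0$, so $\tilde{\mathfrak S}(e_k,p)>0$ by (4c). By (9), $e_k+tv\in\mathbb X$ for small $t\ge0$. Thus $\tilde{\mathcal S}(\cdot,p)$ and $\mathcal S(\cdot,p)$ have the same derivative at $e_k$ along $v$, namely $g^Tv=-d_k$. Taking $u=0$ in (4a) yields $d_k\ge\tilde{\mathfrak S}(e_k,p)>0$, which gives (8). $\blacksquare$

**2) Proof of Proposition 2.** By (12), $b_k\le a_k\gamma_k$, so $\bar\lambda_\phi(n)\ge1$. Any $p$ with $p_1>p_2>p_3$ has $b_3>0$, so $\bar\lambda_\phi(n)<\infty$.

Given $L>\bar\lambda_\phi(n)$, choose $k$ and $p$ with $b_k>0$ and $a_k\gamma_k<Lb_k$. Then $k$ is suboptimal. Set $\lambda_k=1$ and $\lambda_i=L$ for $i\ne k$, so that $\lambda_R=L$. Because $\phi_k(0)=0$, the left side of (8) equals $a_k\gamma_k-Lb_k<0$. By Theorem 2, the protocol is not δ-passive. $\blacksquare$
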